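\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{A}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bbr}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\sym}{sym}

\title{The Dimension-Free First-Order Complexity\\ of Degenerate Linear Matrix Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
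In this paper, we study first-order methods for feasible Linear Matrix Inequalities (LMIs) that violate the Slater condition. We count applications of the constraint operator and its adjoint, and we seek bounds independent of the dimensions. Consider the normalized LMIs that have a facial reduction certificate of length $d$ and bounded Frobenius norm (hence bounded corank), a relative Slater point with a fixed margin, and a minimal face with Hoffman constant at most $H$. We show that, for small $\epsilon$, the worst-case complexity of reaching residual $\epsilon$ in this class is $\Theta(H\log(1/\epsilon))$ if $d=1$, and $\Theta(H\epsilon^{-(1/2-2^{-d})})$ if $d\ge2$. The upper bound is attained by a bundle-level method and improves the bound $O(\epsilon^{-(1-2^{-d})})$ of restarted accelerated methods. The lower bound holds for all randomized first-order methods. Finally, in the special case where the intermediate faces also have bounded Hoffman constants, we obtain for every $d$ a bound polylogarithmic in $1/\epsilon$, with an exponent depending on the corank.
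\end{abstract}

\section{Introduction}

Semi-definite Programming (SDP) is a standard modeling tool in convex optimization, combinatorial optimization and control; see \cite{VB96} for a survey. Interior point methods \cite{NN94} reach high accuracy in few iterations, but each iteration solves a large linear system. This cost has motivated first-order methods, such as smoothing \cite{Nes07}, the prox-method \cite{Nem04} and spectral bundle methods \cite{HR00}, which access the constraint operator only by applying it and its adjoint. Their general guarantees are sublinear. A basic question is when they can converge linearly, at a rate governed by the conditioning of the problem and not by its size.

Dang and Lan \cite{DL13} studied this question for Linear Matrix Inequalities (LMIs), to which SDP can be reduced. Under a Slater type assumption, they obtained such rates for a non-smooth and a smooth formulation, and they gave one bundle-level method that handles both. For linear systems of inequalities they needed only feasibility, and the rate is governed by the Hoffman constant \cite{Hof52}. However, the LMI that describes the optimal solutions of an SDP is never strictly feasible. The motivating case is therefore a degenerate one, and it is not covered by their analysis.

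Error bounds explain the difficulty. Sturm \cite{Stu00} proved that, on bounded sets, a point with residual $\epsilon$ is within distance $O(\epsilon^{2^{-d}})$ of the solution set. Here $d$ is the \emph{singularity degree}, the least number of facial reduction steps \cite{BW81,DW17} needed to restore strict feasibility. Explicit constants are studied in \cite{NLL26}. Sturm's bound gives a sublinear rate for alternating projections \cite{DLW17}. Combined with restarted accelerated methods \cite{NN85,RA20}, it gives the complexity $O(\epsilon^{-(1-2^{-d})})$, which to our knowledge is the best bound known in terms of $d$. More is known under strict complementarity, which corresponds to $d=1$. In that case local linear convergence holds for spectral bundle methods \cite{DG23}, ADMM \cite{KJY25} and the primal-dual hybrid gradient method \cite{Jia26}, and a globally linearly convergent method is given in \cite{DY26}. We are not aware of a lower bound in terms of $d$ that applies to all first-order methods.

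We determine the optimal complexity for every $d\ge1$. Our problem class is defined by the quantities that enter Sturm's bound: the Frobenius norm of a facial reduction certificate of length $d$, the margin of a relative Slater point, and the Hoffman constant $H$ of the minimal face. With the first two fixed and $\epsilon$ small, the worst-case number of operator applications over all dimensions is
\[
\Theta\big(H\log(1/\epsilon)\big)\quad\text{if } d=1,
\qquad\quad
\Theta\big(H\epsilon^{-(1/2-2^{-d})}\big)\quad\text{if } d\ge2 .
\]
Thus the known exponent can be lowered by exactly $1/2$, and a linear rate is possible on the whole class only for $d\le1$. We also identify the obstruction. If the Hoffman constants of the intermediate faces are bounded as well, then polylogarithmically many applications suffice for every $d$.

After scaling, every feasible LMI satisfies our assumptions with some constants. These constants bound the corank $r$ of a solution of maximum rank, and our upper bounds grow with $r$, so they are of most interest when $r$ is small. For an SDP, $r$ is one more than the nullity of an optimal slack of maximum rank. We show that some dependence on $r$ is unavoidable.

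Our bundle-level method follows the scheme of \cite{Lan15,DL13}, with the spectral cuts of \cite{HR00}. Such cuts are known to be accurate to second order when there is an eigenvalue gap \cite{DG23}. The new ingredient is a formulation in which the required gap is present at every point. The lower bound embeds a hard linear system of the type used in \cite{Nem92} into an LMI whose certificate is well conditioned.

The rest of the paper has the following structure. Section 2 states the assumptions and the main theorem. Section 3 introduces the new formulation, and Section 4 presents the bundle-level method and its analysis. The lower bound is proved in Section 5. Section 6 treats the special case of well conditioned intermediate faces, and Section 7 contains concluding remarks.

\section{The problem of interest}

Let $\cS^n$ be the space of real symmetric $n\times n$ matrices with the trace inner product. We write $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|$ for the Euclidean norm of a vector or the operator norm of a linear map. For $X\in\cS^n$, the eigenvalues are $\lambda_1(X)\ge\dots\ge\lambda_n(X)$, and $[X]_+$ is the projection of $X$ onto the positive semidefinite cone.

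Given a linear operator $\cA:\bbr^m\to\cS^n$ and $B\in\cS^n$, consider the SDP problem
\begin{equation}\label{sdp}
v^*=\min_x\{\ip{c}{x}:\ \cA x\preceq B\}.
\end{equation}
Its optimal solutions are the solutions of the block diagonal LMI
\begin{equation}\label{level}
\Diag(\cA x-B,\ \ip{c}{x}-\ell)\preceq0
\end{equation}
with $\ell=v^*$. We therefore study a general feasible LMI
\begin{equation}\label{lmi}
\cA x-B\preceq0,
\end{equation}
and return to \eqref{sdp} in Section 4.3. We denote the solution set of \eqref{lmi} by $X^*$, and the slack and the residual by
\[
S(x)=B-\cA x,\qquad f(x)=\max\{\lambda_1(\cA x-B),0\}.
\]
The Slater condition is replaced by the following assumption, with parameters $d\ge0$, $\gamma\in(0,1]$, $\chi\ge1$ and $H\ge1$.

\begin{assumption}\label{A1}
We have $\|\cA x\|_F\le\|x\|$ for all $x$. There are nonzero orthogonal projectors $P_1,\dots,P_d$ with mutually orthogonal ranges such that, with $Q_0=0$ and $Q_j=P_1+\dots+P_j$, the following conditions hold.
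\begin{itemize}
\item[(a)] There are $Y_1,\dots,Y_d\in\cS^n$ with $\|Y_j\|_F\le\chi$, such that $\ip{Y_j}{S(x)}=0$ for all $x\in\bbr^m$ and
\[
(I-Q_{j-1})Y_j(I-Q_{j-1})=P_jY_jP_j\succeq P_j .
\]
\item[(b)] There is $\hat x$ with $\|\hat x\|\le1$ and $\gamma(I-Q_d)\preceq S(\hat x)\preceq I$.
\item[(c)] The nonzero singular values of $\cT_d$ are at least $1/H$, where $\cT_jx:=(\cA x)Q_j$.
\end{itemize}
\end{assumption}

Condition (a) says that $Y_1,\dots,Y_d$ is a facial reduction certificate, and (b) says that $\hat x$ is a Slater point relative to the last face. In (c), $H$ bounds the Hoffman constant of the linear system $S(x)Q_d=0$, which describes the affine hull of $X^*$. By facial reduction \cite{BW81,DW17}, every feasible LMI satisfies A\ref{A1} for some $\gamma,\chi,H$, with $d$ its singularity degree, once the variable and the data are multiplied by suitable scalars. The \emph{corank} $r=\rank Q_d$ satisfies
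\begin{equation}\label{corank}
r\le d\chi^2,
\end{equation}
because $\rank P_j\le\|Y_j\|_F^2$. The objects $P_j$, $Y_j$ and $\hat x$ are not available to the algorithms.

A \emph{first-order method} is given $B$, the dimensions, the tolerance and the parameters of A\ref{A1}. It learns about $\cA$ through \emph{oracle calls}. Each call returns $\cA x$ or $\cA^*Y$ for an $x$ or $Y$ chosen by the method. All other computations, including eigenvalue decompositions, are exact and are not counted. Let $K^*(\epsilon)$ be the least $K$ for which some randomized method makes at most $K$ calls and, on each LMI satisfying A\ref{A1} in any dimensions, returns $x$ with $f(x)\le\epsilon$ with probability at least $1/2$. Our main result is the following.

\begin{theorem}\label{main}
Let $d\ge1$, $\gamma\le1/6$, $\chi\ge4$, $H\ge8$ and $0<\epsilon\le(6H)^{-2^{d+1}}$. Then
\[
K^*(\epsilon)=
\begin{cases}
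\Theta\big(H\log(1/\epsilon)\big), & d=1,\\[2pt]
\Theta\big(H\epsilon^{-(1/2-2^{-d})}\big), & d\ge2.
\end{cases}
\]
The constant in the lower bound is absolute. The constant in the upper bound is a polynomial in $d$, $\chi$ and $1/\gamma$, and this bound is attained by a deterministic method.
\end{theorem}

\section{A mixed SDP Optimization Formulation for LMI}

The non-smooth formulation in \cite{DL13} minimizes $f$, and the smooth one minimizes $\|[\cA x-B]_+\|_F^2$. Squaring gives smoothness, but the objective must then be reduced to $\epsilon^2$. In this section we combine the two formulations to get the benefit of smoothness without squaring.

Fix an integer $k\ge\max\{4r,1\}$ and define
\begin{equation}\label{mixed}
\beta=\frac{\gamma}{2}\sqrt{k+1},\qquad
g(x)=\big\|[\cA x-B+\gamma I]_+\big\|_F-\beta,\qquad
F(x)=\max\{f(x),g(x)\}.
\end{equation}
The function $F$ is convex and $1$-Lipschitz, and $X_F:=\{x:F(x)=0\}$ is a subset of $X^*$. The role of $g$ is to keep all but $k$ eigenvalues of $\cA x-B$ at least $\gamma/2$ below $F(x)$.

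For $z\in\bbr^m$, let $N=[\cA z-B+\gamma I]_+$ and $\bar N=N/\|N\|_F$, with $\bar N=0$ if $N=0$. Let the columns of $V$ be orthonormal eigenvectors for the $\min\{k,n\}$ largest eigenvalues of $\cA z-B$. Our model of $F$ at $z$ is the convex function of $x$ given by
\[
h(z,x)=\max\big\{0,\ \lambda_1\big(V^T(\cA x-B)V\big),\ g(z)+\ip{\cA^*\bar N}{x-z}\big\}.
\]
It is as accurate as the linearization of a smooth function.

\begin{lemma}\label{model}
If $\|\cA\|\le1$, then for every $B$ and all $x,z\in\bbr^m$,
\[
h(z,x)\le F(x)\le h(z,x)+\frac4\gamma\|x-z\|^2 .
\]
\end{lemma}

\begin{proof}
The first inequality holds because $V$ has orthonormal columns and $\cA^*\bar N\in\partial g(z)$. For the second, put $t=h(z,x)$, $E=\cA(x-z)$ and $\delta=\|E\|_F\le\|x-z\|$. By the definition of $h$,
\begin{equation}\label{lin}
\|N\|_F+\ip{\bar N}{E}\le t+\beta .
\end{equation}
The number $g(x)+\beta$ is the distance from $\cA z-B+\gamma I+E$ to the negative semidefinite cone, and this cone contains $\cA z-B+\gamma I-N$. Using \eqref{lin}, we obtain
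\[
(g(x)+\beta)^2\le\|N+E\|_F^2\le2\|N\|_F(t+\beta)-\|N\|_F^2+\delta^2\le(t+\beta)^2+\delta^2 .
\]
Hence $g(x)\le t+\delta^2/(2\beta)\le t+\delta^2/\gamma$.

If $k\ge n$, then $f(x)\le t$ and we are done. Otherwise, \eqref{lin} gives
\[
\sqrt{k+1}\,\big(\lambda_{k+1}(\cA z-B)+\gamma\big)\le\|N\|_F\le t+\beta+\delta,
\]
so $\lambda_{k+1}(\cA z-B)\le t+\delta-\gamma/2$. Write a unit vector as $u=u_1+u_2$, where $u_1$ is in the range of $V$ and $V^Tu_2=0$. Since $u_1^T(\cA z-B)u_2=0$,
\begin{align*}
u^T(\cA x-B)u
&\le t\|u_1\|^2+2\delta\|u_1\|\|u_2\|+(t+2\delta-\gamma/2)\|u_2\|^2\\
&\le t+2\sqrt2\,\delta\|u_2\|-\frac\gamma2\|u_2\|^2\ \le\ t+\frac{4\delta^2}{\gamma}.
\end{align*}
This gives the required bound on $f(x)$.
\end{proof}

We turn to the growth of $F$. The next lemma is Sturm's argument \cite{Stu00}, written so that the constants do not involve the dimensions.

\begin{lemma}\label{sturm}
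Under A\ref{A1}, if $\|x-\hat x\|\le1$, then $\|S(x)Q_j\|_F\le3j^2\chi f(x)^{2^{-j}}$ for $0\le j\le d$.
\end{lemma}

\begin{proof}
Put $S=S(x)$, $\nu=f(x)$ and $e_j=\|SQ_j\|_F$. Then $\nu\le1$ and $0\preceq S+\nu I\preceq3I$. Let $D_j=P_jY_jP_j$. Its nonzero eigenvalues are at least $1$, so $\tr D_j\le\|D_j\|_F^2\le\chi^2$. From
\[
Y_j-D_j=Q_{j-1}Y_j+(I-Q_{j-1})Y_jQ_{j-1}
\]
and $\ip{Y_j}{S}=0$ we get $\ip{D_j}{S}\le2\chi e_{j-1}$. Therefore
\[
\|(S+\nu I)P_j\|_F^2\le3\ip{P_j}{S+\nu I}\le3\ip{D_j}{S+\nu I}\le6\chi e_{j-1}+3\chi^2\nu,
\]
and $e_j\le e_{j-1}+(6\chi e_{j-1}+3\chi^2\nu)^{1/2}+\chi\nu$. The claim follows by induction from $e_0=0$, since $\nu\le1$ and $3(j-1)^2+(18(j-1)^2+3)^{1/2}+1\le3j^2$.
\end{proof}

In particular $S(\hat x)Q_d=0$. With A\ref{A1}(b), this gives $g(\hat x)=\gamma\sqrt r-\beta<0$, so $\hat x\in X_F$. Define
\begin{equation}\label{mu}
\tau=\min\{\gamma,\ \beta-\gamma\sqrt r\},\qquad \mu=\frac{1+6d^2\chi H}{\tau}.
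\end{equation}
Note that $\tau\ge\gamma/2$ when $k\ge9r$.

\begin{lemma}\label{growth}
Under A\ref{A1}, if $\|x-\hat x\|\le1$, then $F(x)\le1$ and $\dist(x,X_F)\le\mu F(x)^{2^{-d}}$.
\end{lemma}

\begin{proof}
The first claim follows from $F(\hat x)=0$ and the Lipschitz property. Let $x'$ be the projection of $x$ onto $\hat x+\ker\cT_d$. Then $\|x'-\hat x\|\le1$. Since $\cT_d(x-\hat x)=-S(x)Q_d$, Lemma~\ref{sturm} and A\ref{A1}(c) give
\[
\|x-x'\|\le3d^2\chi HF(x)^{2^{-d}} .
\]
Put $v=F(x')\le F(x)+\|x-x'\|$ and $x''=(1-\lambda)x'+\lambda\hat x$, where $\lambda=v/(v+\tau)$. As $S(x')Q_d=0$, we have $S(x')\succeq-v(I-Q_d)$. Hence
\[
S(x'')\succeq\big(\lambda\gamma-(1-\lambda)v\big)(I-Q_d)\succeq0,\qquad
g(x'')\le(1-\lambda)v-\lambda\tau=0 .
\]
Thus $x''\in X_F$, and $\|x-x''\|\le\|x-x'\|+v/\tau\le(F(x)+2\|x-x'\|)/\tau\le\mu F(x)^{2^{-d}}$.
\end{proof}

\section{Uniformly optimal algorithm for the mixed formulation}

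In this section we minimize $F$ by the accelerated bundle-level scheme of \cite{Lan15,DL13}, with the model $h$ in place of a cutting plane. The method uses $k$ and $\gamma$. It does not need to know $d$, $\chi$ or $H$.

\subsection{The spectral bundle-level algorithm}

\noindent{\bf The gap reduction procedure:}

{\bf Input:} $p\in\bbr^m$.

{\bf Initialize:} Set $x_0=x_0^u=p$ and $t=1$.

1) Set $\alpha_t=2/(t+1)$ and $x_t^l=(1-\alpha_t)x_{t-1}^u+\alpha_tx_{t-1}$.

2) Let $x_t$ be the projection of $x_{t-1}$ onto $\{x:h(x_t^l,x)\le0\}$.

3) Set $x_t^u=(1-\alpha_t)x_{t-1}^u+\alpha_tx_t$.

4) If $F(x_t^u)\le F(p)/2$, return $x_t^u$. Otherwise increase $t$ by one and go to Step 1.

\medskip
\noindent{\bf The spectral bundle-level method:}

{\bf Input:} Tolerance $\epsilon\in(0,1)$.

{\bf Initialize:} Set $p=0$.

1) If $F(p)\le\epsilon$, return $p$.

2) Replace $p$ by the output of the gap reduction procedure with input $p$, and go to Step 1.

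\medskip
We call one run of the procedure a \emph{phase}, and one pass through its four steps an \emph{iteration}. An iteration applies $\cA$ to $x_t^l$ and $x_t^u$. It applies $\cA^*$ to $\bar N$ and to the matrices $v_iv_j^T+v_jv_i^T$ formed from the columns of $V$. Hence it makes at most $k^2+3$ oracle calls. The difference $x_t-x_{t-1}$ lies in the span of the vectors returned by $\cA^*$. So Step 2 is a convex quadratic problem with at most $k^2+1$ variables, one linear inequality and one LMI of order at most $k$.

\begin{theorem}\label{upper}
Suppose that A\ref{A1} holds and $k\ge\max\{4r,1\}$, and let $\mu$ be given by \eqref{mu}. The spectral bundle-level method returns $p$ with $f(p)\le\epsilon$ and $\dist(p,X^*)\le\mu\epsilon^{2^{-d}}$. Its total number of iterations is at most

1) $\ 7\mu\gamma^{-1/2}\lceil\log_2(1/\epsilon)\rceil$, if $d\le1$;

2) $\ 42\mu\gamma^{-1/2}\epsilon^{-(1/2-2^{-d})}$, if $d\ge2$.
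\end{theorem}

For $d\ge2$, the distance to the solution set after $K$ iterations is thus $O(K^{-1/(2^{d-1}-1)})$. The bound for restarted accelerated methods is $O(K^{-1/(2^d-1)})$, so the gain is one full level of singularity degree.

\subsection{Convergence analysis for the spectral bundle-level method}

\begin{lemma}\label{recursion}
Suppose that $\|\cA\|\le1$ and $x^*\in X_F$. The points generated by Steps 1--3 of the gap reduction procedure satisfy, for all $t\ge1$,
\[
\|x_t^u-x^*\|\le\|p-x^*\|,\qquad F(x_t^u)\le\frac{16\|p-x^*\|^2}{\gamma t^2}.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{model}, the convex set in Step 2 contains $x^*$. Hence
\begin{equation}\label{fejer}
\|x_t-x^*\|^2+\|x_t-x_{t-1}\|^2\le\|x_{t-1}-x^*\|^2 .
\end{equation}
The first claim follows, since $x_t^u$ is a convex combination of $x_0,\dots,x_t$. Next, $x_t^u-x_t^l=\alpha_t(x_t-x_{t-1})$ and $h(x_t^l,x_t)=0$. Lemma~\ref{model} and the convexity of $h(x_t^l,\cdot)$ give
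\[
F(x_t^u)\le(1-\alpha_t)F(x_{t-1}^u)+\frac{4\alpha_t^2}{\gamma}\|x_t-x_{t-1}\|^2 .
\]
Multiplying by $t(t+1)$, we obtain
\[
t(t+1)F(x_t^u)\le(t-1)tF(x_{t-1}^u)+\frac{16}\gamma\|x_t-x_{t-1}\|^2 .
\]
Summing these inequalities and using \eqref{fejer} proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
By Lemma~\ref{recursion} with $x^*=\hat x$, every point $p$ of the method satisfies $\|p-\hat x\|\le1$. So Lemma~\ref{growth} applies to it, which gives the claims about the output. Put $a=1/2-2^{-d}$. Take for $x^*$ the point of $X_F$ nearest to $p$. The two lemmas show that the phase with input $p$ ends after at most
\[
\big\lceil\sqrt{32}\,\mu\gamma^{-1/2}F(p)^{-a}\big\rceil
\]
iterations. Recall that $\mu\gamma^{-1/2}\ge1$ and $F(p)\le1$.

If $d\le1$, then $a\le0$ and each phase has at most $7\mu\gamma^{-1/2}$ iterations. There are at most $\lceil\log_2(1/\epsilon)\rceil$ phases, which proves Part 1. If $d\ge2$, then $a\ge1/4$. The values $F(p)$ at the inputs of the phases exceed $\epsilon$, and each is at most half the previous one. The total is therefore at most
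\[
(\sqrt{32}+1)\,\mu\gamma^{-1/2}\,\frac{\epsilon^{-a}}{1-2^{-1/4}}\le42\mu\gamma^{-1/2}\epsilon^{-a}. \qedhere
\]
\end{proof}

\subsection{SDP with unknown optimal value}

The same rates hold for \eqref{sdp} when $v^*$ is unknown, provided that the parameters are known. A dual optimal solution of \eqref{sdp} with zero duality gap is a matrix $Y^*\succeq0$ such that
\begin{equation}\label{dual}
\ip{c}{x}-v^*=\ip{Y^*}{S(x)}\quad\text{for all }x .
\end{equation}
If $Y^*$ is strictly complementary to a primal solution, then a multiple of $\Diag(Y^*,1)$ is a certificate of length $d=1$ for \eqref{level} with $\ell=v^*$.

\begin{corollary}
Suppose that \eqref{level} with $\ell=v^*$ satisfies A\ref{A1}, and that \eqref{dual} holds with $Y^*\succeq0$ and $\tr Y^*\le\rho$. Let $k\ge4r$ and $\epsilon\in(0,1/2]$. Given $d,\gamma,k,\mu$ and $\rho$, one can find $x$ with $f(x)\le\epsilon$ and $\ip{c}{x}\le v^*+\epsilon$ in $O(\sqrt{1+\rho})$ times the number of iterations in Theorem~\ref{upper}.
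\end{corollary}

\begin{proof}
Let $F_\ell$ be the function \eqref{mixed} for the LMI \eqref{level}. It is nonincreasing and $1$-Lipschitz in $\ell$. We maintain a number $\Delta$, an interval of length at most $\Delta$ containing $v^*$, and a point $p$ with $F_{v^*}(p)\le\Delta$ and $\|p-\hat x\|\le1$. Initially these are $2$, $[-1,1]$ and $0$.

Let $e=\Delta/(16(1+\rho))$. A \emph{trial} at level $\ell$ performs $\lceil16\mu\sqrt{(1+\rho)/\gamma}\,\Delta^{2^{-d}-1/2}\rceil$ iterations on $F_\ell$ from $p$, without the stopping test. It succeeds if all subproblems are feasible and the last point $x_t^u$ has $F_\ell(x_t^u)\le e$. If $\ell\ge v^*$, every zero of $F_{v^*}$ is a zero of $F_\ell$. In that case the trial succeeds by Lemmas~\ref{growth} and~\ref{recursion}, and its last point is within distance $1$ of $\hat x$. So a failure proves $v^*>\ell$. By \eqref{dual}, a success proves $v^*\le\ell+(1+\rho)e=\ell+\Delta/16$.

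Three trials, each at the midpoint of the current interval, reduce its length below $\Delta/4$. A fourth trial at the upper endpoint gives a new $p$ with $F_{v^*}(p)\le e+\Delta/4\le\Delta/2$. We halve $\Delta$ and repeat until $\Delta\le\epsilon$. The iterations are summed as in the proof of Theorem~\ref{upper}.
\end{proof}

\section{A lower complexity bound for LMI}

In this section we show that Theorem~\ref{upper} has the optimal dependence on $\epsilon$ and $H$. We begin with a lower bound for linear systems. Bounds of this kind are known, see \cite{Nem92} for deterministic methods and \cite{BHSW20,DEM26} for randomized ones. We need a version in which the norm of the solution is public and the matrix has a special form, so we include a proof. It uses the idea of reducing adaptive methods to block Krylov methods \cite{CDLLN23}.

\begin{lemma}\label{linsys}
Let $s\in(0,1/2]$, $\omega=1-s$, $\delta>0$, and let $K\ge0$ be an integer. There are a dimension $D=O((K+1/s)^3)$, a vector $b\in\bbr^D$ and a random orthogonal matrix $W$ with the following properties. The matrix $Z=I-\omega W$ always satisfies $\|Z^{-1}b\|=\delta$. If a randomized method computes at most $K$ products of $W$ or $W^T$ with vectors, then with probability at least $3/4$ its output $y$ satisfies
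\[
\|Zy-b\|\ge\tfrac13\,s\delta\,4^{-sK}.
\]
\end{lemma}

\begin{proof}
Let $q=2K+2+\lceil2/s\rceil$ and $q'=8q(K+1)$, and identify $\bbr^D$ with the space of $q\times q'$ matrices. Index the unit vectors $e_j$ of $\bbr^q$ modulo $q$. Let $\Sigma e_j=e_{j+1}$ and $W_0X=\Sigma X$. Fix a unit vector $\phi\in\bbr^{q'}$, and let $b$ be the positive multiple of $e_0\phi^T$ with $\|(I-\omega W_0)^{-1}b\|=\delta$. Since $\omega^q\le1/3$,
\[
\|(I-\omega\Sigma)^{-1}e_0\|^2=\frac{1+\omega^q}{(1-\omega^q)(1-\omega^2)}\le\frac2{1-\omega^2},
\]
so $\|b\|^2\ge\delta^2(1-\omega^2)/2$. Put $W=O^TW_0O$, where $O$ is uniformly distributed among the orthogonal maps of $\bbr^D$ that fix $b$. Then $\|Z^{-1}b\|=\delta$.

By conditioning on its random choices, we may assume that the method is deterministic. Let $y_1,\dots,y_K$ be its queries and $y_{K+1}=y$ its output. We reveal $O$ gradually. For $i\le K$ we reveal $Oy_i$ and then the answer $O^T(W_0^{\pm1}Oy_i)$. At the end we reveal $Oy$. After $i$ queries, $O^T$ is known on the subspace $\cV_i$, where
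\[
\cV_0=\operatorname{span}\{b\},\qquad \cV_i=\cV_{i-1}+\operatorname{span}\{Oy_i,\ W_0^{\pm1}Oy_i\}.
\]
Each vector to which we apply $O$ or $O^T$ is determined by the data revealed earlier. By invariance of the uniform distribution, conditionally on these data $O$ maps $(O^T\cV_{i-1})^\perp$ onto $\cV_{i-1}^\perp$ by a uniformly distributed isometry. So the component of $Oy_i$ orthogonal to $\cV_{i-1}$, if nonzero, has a uniformly distributed direction. We can generate this direction by projecting a new standard Gaussian matrix. Hence the process can be realized together with independent standard Gaussian $q\times q'$ matrices $G_1,\dots,G_{K+1}$ such that
\begin{equation}\label{expose}
Oy_i\in\cV_{i-1}+\operatorname{span}\{G_i\},\qquad i=1,\dots,K+1 .
\end{equation}

The rows of the $G_i$ span a uniformly distributed subspace of dimension $q'/8$. The squared norm of the projection of $\phi$ onto it has mean $1/8$. By Markov's inequality, with probability at least $3/4$ there is a unit vector $\xi$ with $G_i\xi=0$ for all $i$ and $\ip{\phi}{\xi}^2\ge1/2$. By \eqref{expose} and induction, $X\xi$ is supported on $\{-i,\dots,i\}$ for every $X\in\cV_i$. Thus $(Oy)\xi$ is supported on $\{-K,\dots,K\}$.

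Let $\psi=\sum_{j=-K}^{K+1}\omega^{-j}e_j$. Then $\psi^T(I-\omega\Sigma)e_j=0$ for $|j|\le K$, and $\|\psi\|^2\le\omega^{-2K-2}/(1-\omega^2)$. It follows that $\psi^T\big(O(Zy-b)\big)\xi=-\|b\|\ip{\phi}{\xi}$, and so
\[
\|Zy-b\|\ge\frac{\|b\|}{\sqrt2\,\|\psi\|}\ge\frac\delta2(1-\omega^2)\omega^{K+1}\ge\frac{s\delta}{3}\,\omega^K .
\]
Finally, $\omega\ge4^{-s}$ for $s\in(0,1/2]$.
\end{proof}

We now embed this system in an LMI. Let $d\ge1$, $H\ge8$ and $0<\delta\le1/4$, and define
\begin{equation}\label{scales}
s_d=4/H,\qquad s_{j-1}=\delta s_j^2\quad(2\le j\le d),\qquad\text{so that}\quad s_1\delta=(s_d\delta)^{2^{d-1}} .
\end{equation}
Take $\omega,b,W,Z$ from Lemma~\ref{linsys} with $s=s_1$, and put $y^*=Z^{-1}b$. For a vector $z$ and a scalar $w$, let
\[
M(z,w)=\begin{pmatrix}I&z\\ z^T&w\end{pmatrix},
\]
which is positive semidefinite if and only if $\|z\|^2\le w$. The variable is $x=(y,u)\in\bbr^D\times\bbr^d$. We set
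\begin{align*}
z_1&=(Zy-b,\ u_1), & w_1&=0,\\
z_j&=(s_jy,\ u_j), & w_j&=s_j^2\delta^2+u_{j-1}\qquad(2\le j\le d),\\
z_{d+1}&=(I+\omega W)y, & w_{d+1}&=1,
\end{align*}
and
\begin{equation}\label{hard}
S(x)=\tfrac13\Diag\big(M(z_1,w_1),\dots,M(z_{d+1},w_{d+1})\big).
\end{equation}
The first block encodes $Zy=b$. When $u=0$, blocks $2,\dots,d$ repeat the constraint $\|y\|\le\delta$ at increasing scales. They reveal nothing about $W$, but they let facial reduction pass from the scale $s_1$ to the scale $s_d$ with bounded multipliers. The last block is inactive and serves to make $\cA^*\cA$ diagonal.

\begin{lemma}\label{instance}
The LMI with slack \eqref{hard} satisfies A\ref{A1} with parameters $d$, $\gamma=1/6$, $\chi=4$ and $H$. Its singularity degree is exactly $d$. The matrix $B$ and the diagonal matrix $\cA^*\cA$ do not depend on $W$. Each oracle call can be answered with one product of $W$ or $W^T$ with a vector.
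\end{lemma}

\begin{proof}
We have $\|Zy\|^2+\|(I+\omega W)y\|^2=2(1+\omega^2)\|y\|^2$ and $\sum_js_j^2\le1/3$. Therefore
\[
9\|\cA x\|_F^2=\Big(4+4\omega^2+2\sum_{j\ge2}s_j^2\Big)\|y\|^2+3\sum_{j<d}u_j^2+2u_d^2\le9\|x\|^2 .
\]
This proves $\|\cA\|\le1$ and the claim about $\cA^*\cA$. The slack depends on $W$ only through $Wy$, and linearly so. This proves the claims about $B$ and about the oracle.

The only feasible point is $\hat x=(y^*,0)$, and $\|\hat x\|=\delta$. Let $\hat z_j$ be the value of $z_j$ at $\hat x$. Then $\|\hat z_j\|\le1/2$ for all $j$. For $j\le d$, the kernel of $M(z_j,w_j)$ at $\hat x$ is spanned by $v_j=(-\hat z_j,1)$, and its nonzero eigenvalues lie in $[1,5/4]$. For $j=d+1$ all eigenvalues lie in $[1/2,3/2]$. Regard $v_j$ as a vector supported on block $j$, and let $P_j$ be the projector onto its span. Then A\ref{A1}(b) holds with $\gamma=1/6$.

Put $Z_1=Z$ and $Z_j=s_jI$ for $2\le j\le d$, so that $\|Z_j^{-1}\|\le1/s_j$. In block $j$, all entries of $3S(x)v_j$ except the last form the vector
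\begin{equation}\label{column}
z_j-\hat z_j=\big(Z_j(y-y^*),\ u_j\big).
\end{equation}
Since $\|v_j\|^2\le5/4$, it follows that $\|\cT_dx\|_F^2\ge\frac4{45}(s_d^2\|y\|^2+\|u\|^2)\ge\|x\|^2/H^2$. This is A\ref{A1}(c).

For A\ref{A1}(a), take $Y_1=v_1v_1^T$. For $2\le j\le d$, the identity $\|y^*\|=\delta$ gives
\[
3v_j^TS(x)v_j=u_{j-1}-2s_j^2\ip{y^*}{y-y^*}=\ip{a_j}{z_{j-1}-\hat z_{j-1}},
\qquad a_j:=\big(-2s_j^2Z_{j-1}^{-T}y^*,\ 1\big).
\]
By \eqref{scales}, $\|a_j\|\le\sqrt5$. Let $\tilde a_j$ be the vector $(a_j,0)$ supported on block $j-1$, and put
\[
Y_j=v_jv_j^T-\tfrac12\big(\tilde a_jv_{j-1}^T+v_{j-1}\tilde a_j^T\big).
\]
By \eqref{column}, $\ip{Y_j}{S(x)}=0$ for all $x$. Also $(I-Q_{j-1})Y_j(I-Q_{j-1})=v_jv_j^T=P_jY_jP_j\succeq P_j$, and $\|Y_j\|_F\le5/4+5/2<4$.

Finally, take $y=y^*$ and $u_j=t^{2^{-j}}$ with $t>0$ small. Only the first block is violated, and $f(x)\le t$, while $\dist(x,X^*)\ge t^{2^{-d}}$. By Sturm's error bound, the singularity degree cannot be smaller than $d$.
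\end{proof}

\begin{theorem}\label{lower}
Under the hypotheses of Theorem~\ref{main},
\[
K^*(\epsilon)\ge\frac H{32}\log_2\frac1\epsilon\quad\text{if }d=1,\qquad
K^*(\epsilon)\ge\frac H{96}\,\epsilon^{-(1/2-2^{-d})}\quad\text{if }d\ge2 .
\]
This remains true if the method is also given $\cA^*\cA$.
\end{theorem}

\begin{proof}
Consider a method with at most $K$ calls, where $K$ is smaller than the stated bound, and run it on \eqref{hard}. If its output has $f(x)\le\epsilon$, then $M(z_1,0)+3\epsilon I\succeq0$, and so
\[
\|Zy-b\|^2\le3\epsilon(1+3\epsilon)\le4\epsilon .
\]
By Lemmas~\ref{linsys} and~\ref{instance}, this has probability at most $1/4$ whenever
\begin{equation}\label{goal}
\tfrac13s_1\delta\,4^{-s_1K}>2\sqrt\epsilon .
\end{equation}
In that case the success probability is at most $1/4$ for some fixed $W$. It remains to choose $\delta$.

\noindent{\bf Case 1:} $d=1$. Take $\delta=1/4$. Then $s_1\delta=1/H$ and $4^{-s_1K}=2^{-8K/H}>\epsilon^{1/4}$. Now \eqref{goal} follows from $\epsilon^{1/4}\le1/(6H)$.

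\noindent{\bf Case 2:} $d\ge2$. Take $\delta=\frac H4(576\epsilon)^{2^{-d}}$, which is at most $1/4$ by the bound on $\epsilon$. By \eqref{scales}, $s_1\delta=24\sqrt\epsilon$. Hence
\[
\frac1{s_1}=\frac{\delta}{24\sqrt\epsilon}\ge\frac H{96}\,\epsilon^{2^{-d}-1/2}>K,
\]
and \eqref{goal} follows.
\end{proof}

When $\cA^*\cA$ is known, a projection onto the affine space $\{S(x):x\in\bbr^m\}$ costs two oracle calls. Theorem~\ref{lower} therefore also covers ADMM, alternating projections and their accelerated variants.

\begin{proof}[Proof of Theorem~\ref{main}]
The lower bound is Theorem~\ref{lower}. For the upper bound, use Theorem~\ref{upper} with $k=\lceil9d\chi^2\rceil$. By \eqref{corank} we have $k\ge9r$, so $\mu\le14d^2\chi H/\gamma$. Each iteration makes at most $k^2+3$ calls.
\end{proof}

\begin{remark}
The Frobenius norm in A\ref{A1}(a), which bounds the corank, cannot be replaced by the spectral norm. Apply Lemma~\ref{linsys} with $\delta=s\le1/4$ and $K=\lfloor1/s\rfloor$. Put $a=Z^{-T}y^*$ and $v=(-y^*,1)$, and let
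\begin{align*}
S(y)&=\tfrac14\Diag\big(\Diag(Zy-b),\ \Diag(b-Zy),\ M(y,\delta^2)\big),\\
Y_1&=\Diag\big(2I+\Diag(a),\ 2I-\Diag(a),\ vv^T\big).
\end{align*}
Since $\|a\|\le1$, this LMI satisfies A\ref{A1} with $d=1$, $\gamma=1/4$ and $H=5$, except that the bound on $Y_1$ is $\|Y_1\|\le3$. If $f(y)\le\epsilon$, then $\|Zy-b\|\le4\epsilon\sqrt D=O(\epsilon s^{-3/2})$. After $K$ calls, however, $\|Zy-b\|\ge s^2/12$ with probability at least $3/4$. Thus $\Omega(\epsilon^{-2/7})$ calls are needed in this larger class, even for $d=1$.
\end{remark}

\section{A special case}

For $d\ge2$, the last face of \eqref{hard} is well conditioned but the first is not. In this section we show that no polynomial lower bound is possible unless some intermediate face is ill conditioned. We let $d\ge1$ and add the following assumption, which every LMI satisfying A\ref{A1} meets once $H$ is large enough.

\begin{assumption}\label{A2}
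For every $j=1,\dots,d$, the nonzero singular values of $\cT_j$ are at least $1/H$.
\end{assumption}

The idea is to solve for a solution and a certificate together. We show that the resulting equations are regular once $r^2$ numbers are fixed. We cannot identify these numbers. Instead we run the gradient method for every choice on a grid, and we prove that the span of the results contains a very accurate solution. Adding kernel vectors as unknowns is related to deflation \cite{LVZ06} and to the polynomial systems in \cite{KNZ24}. The use of analytic dependence on a few parameters comes from reduced basis methods \cite{CD15}. A nearly linear rate for a different degenerate class, smooth functions with fourth-order growth, is obtained in \cite{DDJ24}.

Throughout this section, $C$ and $c_i$ denote positive constants that depend only on $d,\gamma,\chi,H$. The value of $C$ may change from line to line. Tuples of vectors and matrices carry the Euclidean norm. We assume that the ranks $r_j$ of the $P_j$ are given. By \eqref{corank} there are at most $C$ possibilities, which can be run in parallel until one returns a point with $f\le\epsilon$.

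Let $U=[U_1,\dots,U_d]$ with $U_j\in\bbr^{n\times r_j}$, and $U_{<j}=[U_1,\dots,U_{j-1}]$. Let $G=(G_1,\dots,G_d)$, where $G_j$ has the size of $U_{<j}$. With $\sym X=X+X^T$, define
\[
Y_j(U,G)=U_jU_j^T+\sym(G_jU_{<j}^T).
\]
Choose $U^\circ$ with $U_j^\circ U_j^{\circ T}=P_jY_jP_j$. Its singular values lie in $[1,\sqrt\chi]$. We have $Y_j=Y_j(U^\circ,\hat G)$ for
\[
\hat G_j=(I-\tfrac12Q_{j-1})\,Y_j\,\big((U^\circ_{<j})^+\big)^T,\qquad \|\hat G_j\|_F\le\chi,
\]
where $^+$ denotes the pseudoinverse. For $j\le d+1$, put $\cL_jx=(\cA x)U^\circ_{<j}$. This map has the same kernel as $\cT_{j-1}$, and $\|\cL_jx\|_F\ge\|\cT_{j-1}x\|_F$. By A\ref{A2},
\begin{equation}\label{sing}
\text{the nonzero singular values of $\cL_j$ and $\cL_j^*$ are at least }1/H .
\end{equation}
Note that $2\cL_j^*G_j=\cA^*\sym(G_jU^{\circ T}_{<j})$.

Given $V\in\bbr^{n\times r}$ and $\Theta\in\bbr^{r\times r}$, define a quadratic map of $w=(x,U,G)$ by
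\[
\Phi_\Theta(w)=\big(S(x)U,\ \cA^*Y_1(U,G),\dots,\cA^*Y_d(U,G),\ V^TU-\Theta\big).
\]
Its derivative $\Phi'(w)$ does not depend on $\Theta$. Let $\mathcal G(\zeta)$ be the set of $r\times r$ matrices whose entries are integer multiples of $\zeta$ in $[-\chi-1,\chi+1]$.

\medskip
\noindent{\bf The interpolation algorithm:}

{\bf Input:} Tolerance $\epsilon$, parameters $\eta\in(0,\gamma/8]$, $\alpha>0$, $\zeta>0$, and an integer $T\ge1$.

1) Run the spectral bundle-level method with $k=4r$ and tolerance $(\eta/\mu)^{2^d}$. Let $x_0$ be its output. Let the columns of $V$ be orthonormal eigenvectors for the $r$ smallest eigenvalues of $S(x_0)$.

2) For each $\Theta_0\in\mathcal G(\eta)$, form a starting point $w_0=(x_0,U^0,G^0)$ with $U^0=V\Theta_0$. To compute $G^0_j$, apply $\lceil\eta^{-2}\rceil$ projected gradient steps to $\min\{\|\cA^*Y_j(U^0,G)\|^2:\|G_j\|_F\le\chi\}$.

3) For each starting point and each $\Theta\in\mathcal G(\zeta)$, compute $w_T$ by
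\begin{equation}\label{gd}
w_{t+1}=w_t-\alpha\,\Phi'(w_t)^T\Phi_\Theta(w_t).
\end{equation}

4) Let $\mathcal E$ be the span of the $x$-components of all these points $w_T$. Return an $\epsilon/2$-minimizer of $f$ over $\{x\in\mathcal E:\|x\|\le4\}$.

\medskip
The first lemma shows that one of the starting points is close to an exact solution. In it and in the next lemma, the constants do not depend on $\eta$.

\begin{lemma}\label{start}
Let $\Theta^\circ=V^TU^\circ$. There are $w^\circ=(x^\circ,U^\circ,G^\circ)$ with $\Phi_{\Theta^\circ}(w^\circ)=0$ and a starting point $w_0$ with $\|w_0-w^\circ\|\le C\eta$. Moreover,
\[
\|x^\circ\|\le2,\qquad \|G^\circ\|\le C,\qquad \tfrac\gamma2(I-Q_d)\preceq S(x^\circ)\preceq2I,\qquad \|VV^T-Q_d\|\le\tfrac12 .
\]
\end{lemma}

\begin{proof}
Let $x^\circ$ be the projection of $x_0$ onto $X_F$. Then $\|x^\circ-\hat x\|\le\|x_0-\hat x\|\le1$, which bounds $\|x^\circ\|$ and $\|S(x^\circ)\|$. By Lemma~\ref{growth}, $\|x^\circ-x_0\|\le\eta$. By Lemma~\ref{sturm}, $S(x^\circ)Q_d=0$, so $\gamma I-S(x^\circ)$ has $r$ eigenvalues equal to $\gamma$. Since $g(x^\circ)\le0$ and $\beta^2=\gamma^2(r+1/4)$, its other eigenvalues are at most $\gamma/2$. This gives the lower bound on $S(x^\circ)$.

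The $r$ smallest eigenvalues of $S(x_0)$ lie in $[-\eta,\eta]$. Hence $\|S(x^\circ)V\|\le2\eta$, and
\[
\|VV^T-Q_d\|=\|(I-Q_d)V\|\le4\eta/\gamma\le1/2 .
\]
Take $\Theta_0\in\mathcal G(\eta)$ nearest to $\Theta^\circ$. Then $\|U^0-U^\circ\|_F\le C\eta$. The convex problems in Step 2 have value at most $C\eta^2$ at $\hat G$. The projected gradient method has error at most $C/t$ after $t$ steps, so $\|\cA^*Y_j(U^0,G^0)\|\le C\eta$. It follows that $\|\cA^*Y_j(U^\circ,G^0)\|\le C\eta$. The equations $\cA^*Y_j(U^\circ,G)=0$ are linear in $G$ and are solved by $\hat G$. By \eqref{sing}, they have a solution $G^\circ$ within distance $C\eta$ of $G^0$.
\end{proof}

The map $\Phi_{\Theta^\circ}$ vanishes on all of $w^\circ+\cN$, where
\[
\cN=\{(y,0,\Gamma):\ \cL_{d+1}y=0,\ \ \cL_j^*\Gamma_j=0\text{ for }j\le d\}.
\]
Thus $J=\Phi'(w^\circ)$ vanishes on $\cN$. The next lemma shows that $J$ is well conditioned on $\cN^\perp$.

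\begin{lemma}\label{regular}
We have $\|Jv\|\ge c_1\|v\|$ for all $v\in\cN^\perp$.
\end{lemma}

\begin{proof}
Let $v=(y,\Xi,\Gamma)\in\cN^\perp$ be a unit vector, and suppose that $\nu=\|Jv\|\le1$. Put $S^\circ=S(x^\circ)$. The components of $Jv$ give
\begin{gather}
\|S^\circ\Xi-(\cA y)U^\circ\|_F\le\nu,\qquad \|V^T\Xi\|_F\le\nu,\label{J1}\\
\big\|\cA^*\sym\big(\Xi_jU_j^{\circ T}+\Gamma_jU_{<j}^{\circ T}+G_j^\circ\Xi_{<j}^T\big)\big\|\le\nu .\label{J2}
\end{gather}
Taking the inner product with $y$ in \eqref{J2}, we obtain
\[
\ip{\Xi_j}{(\cA y)U_j^\circ}+\ip{\Gamma_j}{(\cA y)U_{<j}^\circ}+\ip{\Xi_{<j}}{(\cA y)G_j^\circ}\le\nu/2 .
\]
By \eqref{J1}, the first term is within $\nu$ of $\ip{\Xi_j}{S^\circ\Xi_j}$, and $\|(\cA y)U^\circ_{<j}\|_F\le\nu+2\|\Xi_{<j}\|_F$. Hence
\[
\tfrac\gamma2\|(I-Q_d)\Xi_j\|_F^2\le\ip{\Xi_j}{S^\circ\Xi_j}\le C(\nu+\|\Xi_{<j}\|_F).
\]
By \eqref{J1} and Lemma~\ref{start}, we also have $\|Q_d\Xi_j\|_F\le\nu+\|\Xi_j\|_F/2$. Together these give $\|\Xi_j\|_F^2\le C(\nu+\|\Xi_{<j}\|_F)$. By induction on $j$, $\|\Xi\|_F\le C\nu^{2^{-d}}$.

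Now \eqref{J1} and \eqref{J2} show that $\cL_{d+1}y$ and all $\cL_j^*\Gamma_j$ have norm at most $C\nu^{2^{-d}}$. Since $v\in\cN^\perp$, \eqref{sing} gives the same type of bound for $y$ and $\Gamma$. Therefore $1=\|v\|\le C\nu^{2^{-d}}$, which bounds $\nu$ from below.
\end{proof}

\begin{theorem}\label{polylog}
Suppose that A\ref{A1} and A\ref{A2} hold with $d\ge1$, and let $\epsilon\in(0,1/2]$. For a choice of the parameters that depends only on $d,\gamma,\chi,H,r$ and $\epsilon$, the interpolation algorithm returns $x$ with $f(x)\le\epsilon$ after at most
\[
C\,\big(\log_2(1/\epsilon)\big)^{2r^2+1}
\]
oracle calls, where $C$ depends only on $d,\gamma,\chi,H$.
\end{theorem}

\begin{proof}
Fix the starting point given by Lemma~\ref{start}. The iterates \eqref{gd} are polynomials in $\Theta$, and we extend them to complex $\Theta$, using transposes without conjugation. We use the complexifications of $\cN$ and $\cN^\perp$. The polynomial map $\Phi_{\Theta^\circ}$ still vanishes on $w^\circ+\cN$.

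First, we bound the iterates. Both $J$ and the constant second derivative of $\Phi_\Theta$ have norm at most $C$. By Lemma~\ref{regular}, we can choose constants $\alpha$ and $c_2$ such that $I-\alpha J^TJ$ has norm at most $1-2c_2$ on its invariant subspace $\cN^\perp$. Let $b_t$ be the projection of $w_t-w^\circ$ onto $\cN^\perp$. Let $\sigma$ be the largest absolute value of an entry of $\Theta-\Theta^\circ$. Suppose that $\|w_t-w^\circ\|\le\varrho\le1$. Since $\Phi_{\Theta^\circ}(w_t-b_t)=0$,
\[
\|\Phi_\Theta(w_t)-Jb_t\|\le C(\varrho\|b_t\|+\sigma),\qquad \|\Phi'(w_t)-J\|\le C\varrho .
\]
Consequently $\|w_{t+1}-w_t+\alpha J^TJb_t\|\le C(\varrho\|b_t\|+\sigma)$. Fix a constant $\varrho\le\gamma/2$ such that $C\varrho\le c_2$ for this value of $C$. Then
\[
\|b_{t+1}\|\le(1-c_2)\|b_t\|+C\sigma,\qquad \|w_{t+1}-w_t\|\le C(\|b_t\|+\sigma).
\]
Hence, as long as $w_0,\dots,w_{t-1}$ are within distance $\varrho$ of $w^\circ$,
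\[
\|b_t\|\le(1-c_2)^t\|b_0\|+C\sigma,\qquad \|w_t-w^\circ\|\le C(\eta+t\sigma).
\]
We now fix the constant $\eta\le\gamma/8$ so that $2C\eta\le\varrho$ for the last value of $C$. By induction,
\begin{equation}\label{disc}
\|w_t(\Theta)-w^\circ\|\le\varrho\qquad\text{whenever } t\le T\text{ and }\sigma\le\eta/T .
\end{equation}

Second, take $\Theta=\Theta^\circ$. The iterates are then real, and $\|b_T\|\le(1-c_2)^T$. Write $x_T(\Theta)$ for the $x$-component of $w_T(\Theta)$. The $x$-component of $w_T-b_T$ is $x^\circ+y$, where $(\cA y)Q_d=0$ and $\|y\|\le\gamma/2$. By Lemma~\ref{start}, this point is feasible. Therefore
\begin{equation}\label{exact}
f(x_T(\Theta^\circ))\le(1-c_2)^T .
\end{equation}

Third, we interpolate. Put $\xi=\frac12(2\mathrm e)^{-r^2}$ and $\zeta=\xi\eta/T^2$. In each of the $r^2$ coordinates, choose $T$ consecutive multiples of $\zeta$ within $T\zeta$ of the corresponding entry of $\Theta^\circ$. Their product is a set $\mathcal H\subseteq\mathcal G(\zeta)$, and $\sigma\le\xi\eta/T$ on $\mathcal H$. Let $\pi$ be the Taylor polynomial of degree $T-1$ of $x_T(\cdot)$ at $\Theta^\circ$. Apply Cauchy's estimates and \eqref{disc} to $x_T(\cdot)-x^\circ$ on the complex line through $\Theta^\circ$ and $\Theta$. This gives
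\[
\|x_T(\Theta)-\pi(\Theta)\|\le\sum_{i\ge T}\xi^i\le2\xi^T,\qquad\Theta\in\mathcal H .
\]
Let $l_\Theta$, $\Theta\in\mathcal H$, be the tensor product Lagrange weights for evaluation at $\Theta^\circ$. Then $\sum l_\Theta\pi(\Theta)=\pi(\Theta^\circ)=x_T(\Theta^\circ)$. In one coordinate, the absolute values of the weights sum to at most
\[
\sum_{i=1}^T\frac{T^{T-1}}{(i-1)!\,(T-i)!}=\frac{(2T)^{T-1}}{(T-1)!}\le(2\mathrm e)^T .
\]
So $\bar x=\sum l_\Theta x_T(\Theta)$ belongs to $\mathcal E$ and satisfies
\[
\|\bar x-x_T(\Theta^\circ)\|\le2\xi^T(2\mathrm e)^{r^2T}=2^{1-T}.
\]
By \eqref{disc} and \eqref{exact}, $\|\bar x\|\le4$ and $f(\bar x)\le(1-c_2)^T+2^{1-T}$. This is at most $\epsilon/2$ for $T=\lceil C\log_2(1/\epsilon)\rceil$. Hence Step 4 returns a point with $f\le\epsilon$.

It remains to count the calls. Steps 1 and 2 use at most $C$ calls. Step 3 has at most $CT^{2r^2}$ runs of $T$ steps, and each step uses $2d+2$ calls. Step 4 needs only the values of $\cA$ on a basis of $\mathcal E$, whose dimension is at most $CT^{2r^2}$.
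\end{proof}

The constant and the exponent in Theorem~\ref{polylog} are large, and we do not propose the interpolation algorithm as a practical method. Its purpose is to locate the source of the lower bound.

\section{Conclusions}

We have determined, in terms of the accuracy and the Hoffman constant of the minimal face, the dimension-free first-order complexity of the LMIs that satisfy A\ref{A1}. A linear rate is attainable on this class when $d\le1$. For $d\ge2$ the optimal order is $\epsilon^{-(1/2-2^{-d})}$. One bundle-level method, applied to a formulation that combines the smooth and non-smooth ones, attains the optimal order for every $d\ge1$. If the intermediate faces are also well conditioned, the complexity is polylogarithmic in $1/\epsilon$. We have not determined the optimal dependence on $\gamma$ and $\chi$, nor whether the exponent $2r^2+1$ in Theorem~\ref{polylog} can be made independent of the corank.

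\end{document}
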